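# Distributionally Robust Federated Learning at the Statistical Rate in $T^{1/4}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax rate of distributionally robust federated learning with smooth convex losses and stochastic oracles. Suppose that $m$ of $N$ clients take part in each of $S$ rounds, that each participant draws $\tau$ samples, and let $T=S\tau$. For smoothness $L$, diameter $D$ and noise level $\sigma$, the optimal duality gap is of order

$$\mathcal E:=LD^2\left(\frac1{S^2}+\frac{N}{(mS)^2}+\frac{N^3}{(mS)^3}\right)+\sigma\sqrt{\frac{N}{mT}} .$$

The DRFA algorithm of Deng, Kamani and Mahdavi reaches a gap of $O(T^{-3/8})$ in $O(T^{3/4})$ rounds. Our algorithm reaches $\tilde O(T^{-1/2})$, with linear speedup in $m$, in $O(T^{1/4})$ rounds. It solves a sequence of local problems only up to the noise level. It then replays its queries on fresh samples, so that the errors average out. The guarantee holds with high probability under bounded variance and allows any concave regularizer on the mixture weights. The lower bound holds for randomized algorithms with any finite number of local steps.

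## 1 Introduction

In federated learning, a server trains one model on data that stay with $N$ clients [17]. When the clients' distributions differ, a small average loss can hide a large loss on some of them. Agnostic federated learning [18] therefore trains against the worst mixture:

$$\min_{w\in\mathcal W}\max_{\lambda\in\Lambda}F(w,\lambda):=\sum_{i=1}^N\lambda_if_i(w)+g(\lambda),\qquad f_i(w)=\mathbb E_{\xi\sim\mathcal P_i}f_i(w;\xi).\tag{1}$$

Here $\Lambda$ is a nonempty closed convex subset of the simplex $\Delta_N$, and $g$ is continuous and concave on $\Lambda$. The basic case is $\Lambda=\Delta_N$ and $g=0$. We measure an output by

$$\mathrm{Gap}(\hat w,\hat\lambda)=\max_{\lambda\in\Lambda}F(\hat w,\lambda)-\min_{w\in\mathcal W}F(w,\hat\lambda)\ \ge 0 .$$

Deng, Kamani and Mahdavi [8] proposed DRFA, which combines local SGD with periodic updates of $\lambda$. Their main theorem gives error $O(T^{-3/8})$ after $T$ local steps and $O(T^{3/4})$ rounds. This is slower than the $O(T^{-1/2})$ rate of fully synchronized methods, and its leading term does not improve with $m$. They left both issues open. Other known methods attain either the optimal number of samples, using many rounds, or the optimal number of rounds, using exact gradients. We therefore ask: *how little communication suffices for the optimal statistical rate, at each level of participation?*

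We answer this question with an algorithm called **Distributionally Robust Federated Replay** (DRFR) and a matching lower bound.

**Contributions.**

- DRFR has gap $\tilde O(\mathcal E)$ with high probability for every $m$ and $\tau$, once the budget allows polylogarithmically many passes over the clients (Theorem 1). It needs no bound on the losses, their gradients or their dissimilarity.
- Every algorithm has error $\Omega(\mathcal E)$ on some instance (Theorem 2). Thus the optimal numbers of rounds and of samples can be attained together (Corollary 1).
- The upper bound covers every regularizer $g$, so it also improves the convex guarantee of DRFA-Prox [8, Theorem 3].

The table shows the dependence on the target accuracy $\varepsilon$, without logarithms.

| Method | Rounds | Samples | Participation |
|---|---|---|---|
| DRFA [8] | $\varepsilon^{-2}$ | $\varepsilon^{-8/3}$ | partial |
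| Stochastic mirror descent, AFL [20, 18] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | full |
| Online group DRO [3, 10, 22, 27] | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | partial |
| Minibatch mirror-prox [13] | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | full |
| DRAO [15] | $\varepsilon^{-1/2}$ | exact oracles | full |
| **DRFR, and the lower bound** | $\varepsilon^{-1/2}$ | $\varepsilon^{-2}$ | any $m$ |

## 2 Related Work

**Federated Averaging.** The limits of intermittent communication are well understood for the average loss, with homogeneous [23] and with heterogeneous data [24]. For the robust objective, Scaff-PD [26] obtains accelerated rates under strong convexity, and DRDM [14] reduces client drift. Nonconvex losses are treated in [2, 9].

**Distributionally Robust Optimization.** Convex group DRO has sample complexity $\tilde\Theta(N/\varepsilon^2)$ [10, 20, 22, 27]. The closest result for partial participation is that of Bai et al. [3], whose error is $\tilde O(\sqrt{N/(mS)})$ with $m$ samples per round. The trade-off between rounds and samples in multi-distribution learning is studied in [11]. With exact oracles and full participation, Lan and Zhang [15] show that $\Theta(\sqrt{LD^2/\varepsilon})$ rounds are optimal for (1).

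**Smooth Minimax Optimization.** Ball acceleration reduces the number of passes over the $N$ functions [4, 6, 7]. Several parts of our method come from earlier work:

- The stage functions and the ball radius follow Carmon et al. [7], and the damped step follows [5].
- The innermost routine is a variant of accelerated minibatch dual ascent [21], written with stored lower models as in MISO [16].
- The outer analysis uses the extragradient inequality [13] and the ghost iterate of [20].
- Heavy tails are handled by medians [12] and by truncation around a reference estimate [19].
- The lower bound adapts the constructions of [1, 6, 22, 25] to our protocol.

What we add is a way to combine these accelerations with noisy oracles without losing samples.

## 3 Distributionally Robust Federated Replay

In each of $S$ rounds, the server selects at most $m\le N$ clients. Each selected client draws $\tau$ fresh samples, queries values and gradients of the sample losses at points of $\mathcal W$, and answers. In DRFR, clients keep no state, messages consist of $O(d)$ numbers, and each sample is evaluated at no more than two points. As in DRAO [15], the server solves explicit convex programs, and we do not count its running time.

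### 3.1 The proposed algorithm

The parameters $\iota,n,K,r,\gamma,b,\eta,\beta$ are fixed in Theorem 1. We write $\Pi$ for the projection onto $\mathcal W$.

**Stages.** The server keeps a weight $A\ge0$, a model $w\in\mathcal W$, a center $c\in\mathcal W$ and scores $s\in\mathbb R^N$. At the start of a stage it sets $a=\frac12+\sqrt{A+\frac14}$, so that $a^2=A+a$. The stage works with

$$h_i(z)=(A+a)f_i\Big(\frac{Aw+az}{A+a}\Big)-Af_i(w),\qquad B=\{z\in\mathcal W:\|z-c\|\le r\}.$$

We define $h_i(z;\xi)$ in the same way from $f_i(\cdot;\xi)$, and write $h=(h_1,\dots,h_N)$. The mixture weights enter through

$$\Omega_A(s)=\max_{\lambda\in\Lambda}\big\{\langle\lambda,s\rangle+Ag(\lambda)-b\,\mathrm{KL}(\lambda\|\mathbf 1/N)\big\}.$$

Within a stage we abbreviate

$$R(\lambda)=b\,\mathrm{KL}(\lambda\|\mathbf 1/N)-(A+a)g(\lambda)-\langle\lambda,s\rangle,\qquad \Psi(v)=\max_{\lambda\in\Lambda}\{\langle\lambda,v\rangle-R(\lambda)\}=\Omega_{A+a}(s+v).$$

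**Calls and replies.** The *median* of a list of vectors is a member of the list around which the smallest ball contains more than half of the list.

A *call* sends a point $y\in B$ to at most $m$ clients and lasts $8\iota$ rounds. In each of these rounds, client $i$ returns the averages of $h_i(y;\xi)-h_i(c;\xi)$ and of $\nabla h_i(y;\xi)$ over its $\tau$ samples. Let $\hat d_i$ and $\hat\nabla_i$ be the medians of these two lists. A *pass* calls all clients at one point, and takes at most $n$ calls.

Each stage opens with a preliminary pass that estimates $h_i(c)$ instead, giving medians $\hat h_i$. The *reply* of client $i$ to a later call at $y$ is the affine function

$$\hat t_i(u)=\hat h_i+\hat d_i+\langle\hat\nabla_i,u-y\rangle-\gamma/2 .$$

**Certificates.** A *certificate* is a pair $(p,\ell)$, where $p\in\Lambda$ and each $\ell_i$ is a convex combination of replies of client $i$ in the current stage. Its value is

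$$V(p,\ell)=\min_{u\in B}\langle p,\ell(u)\rangle-R(p).$$

A stage first finds a point and a certificate whose values nearly agree. It then measures both again on fresh samples.

---

**Algorithm 1: DRFR**

Start with $A=0$, $s=0$ and any $w=c\in\mathcal W$. Repeat $K$ times:

1. Obtain $(z,v,p,\ell)$ from Algorithm 2. Let $\hat G$ be the slope of $\langle p,\ell\rangle$. It is a convex combination of slopes of replies.
2. Let $\theta$ be the largest number in $(0,1]$ for which $\bar c:=\Pi(c-\eta\theta\hat G)$ lies in $B$.
3. *Replay.* Repeat each call of the stage for a single round, with the same clients and point $y$ and with fresh samples. Collect the averages of $h_i(y;\xi)$ and $\nabla h_i(y;\xi)$. Combine the new gradients with the coefficients of step 1 to get $G'$. Let $v'$ be the vector of new values at $z$.
4. Project $G'$ onto the ball of radius $b/(2D)$ around $\hat G$ to get $\tilde G$. Project each $v_i'$ onto $[v_i-b/2,\,v_i+b/2]$ to get $\tilde v_i$.
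5. Update
$$w\leftarrow\frac{Aw+\theta az}{A+\theta a},\qquad A\leftarrow A+\theta a,\qquad c\leftarrow\Pi(c-\eta\theta\tilde G),\qquad s\leftarrow s+\theta\tilde v .$$

Output $\hat w=w$ and $\hat\lambda=A^{-1}\sum_k\theta_ka_kp_k$, where $k$ indexes the stages.

---

**Algorithm 2: Certificate ascent**

Make the preliminary pass and then a pass at $c$. Let $\ell$ consist of the replies at $c$, and let $p$ maximize $V(\cdot,\ell)$ over $\Lambda$. Repeat $80\iota$ times:

1. Obtain $(x,\ell')$ from Algorithm 3 with weights $p$ and $\psi_0(u)=\Psi(\ell(u))$.
2. Make a pass at $x$ and set $v_i=\hat t_i(x)$. If $\Psi(v)\le V(p,\ell)+96\gamma$, return $(x,v,p,\ell)$.
3. Let $\mu\in\Lambda$ maximize $\min_{u\in B}\{\langle p,\ell'(u)\rangle+\langle\mu,\ell(u)\rangle\}-R(\mu)$. Set
$$p^+=\frac{p+\mu}2,\qquad \ell_i^+=\frac{p_i\ell_i'+\mu_i\ell_i}{p_i+\mu_i},$$
with $\ell_i^+=\ell_i$ when $p_i=0$.
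4. If $V(p^+,\ell^+)>V(p,\ell)$, replace $(p,\ell)$ by $(p^+,\ell^+)$.

If the loop ends without returning, DRFR aborts with any feasible output.

---

**Algorithm 3: Minimization with fixed weights $p$ and convex term $\psi_0$**

Split each client $i$ with $p_i>0$ into $\lceil Np_i\rceil$ copies that share the weight $p_i$ equally. This gives at most $2N\le nm$ copies $j$, with weights $\omega_j\le1/N$. Add copies of weight zero to form $m$ groups of $n$ copies each.

Copy $j$ stores a reply $q_j$, initially its client's reply at $c$. Put $q=\sum_j\omega_jq_j$, $\psi=\psi_0+\frac\beta2\|\cdot-c\|^2$ and $\alpha=1/n$. Start with $x=z=\arg\min_B(q+\psi)$. Repeat $2n\iota$ times:

1. Set $y=(1-\alpha)x+\alpha z$.
2. Choose one copy from each group, uniformly and independently. Call their clients at $y$, and overwrite the chosen $q_j$ with the replies.
3. Set $z\leftarrow\arg\min_B(q+\psi)$, and then $x\leftarrow(1-\alpha)x+\alpha z$.

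Return $x$ and $\ell'$, where $\ell_i'$ is the average of the replies stored by the copies of client $i$. Thus $\langle p,\ell'\rangle=q$.

---

## 4 Convergence Analysis

**Technical challenge.** The method of [15] saves rounds by choosing $w$ and $\lambda$ jointly from the clients' linear models. If these models are noisy, the chosen weights correlate with the noise and the step is biased. Suppressing this bias by minibatching takes about $\varepsilon^{-2}$ samples in every round, and $\varepsilon^{-5/2}$ in total.

DRFR instead tolerates loss estimates whose errors are much larger than $\varepsilon$. Within a stage it freezes one error per client and queries only differences, which are accurate on a small ball. The frozen errors affect the certificate only at second order (Lemma 5). The replay makes the remaining first-order errors nearly unbiased (Lemma 6).

We use the following assumptions.

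**Assumption 1 (Smoothness).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, with $L>0$.

**Assumption 2 (Bounded domain).** The set $\mathcal W$ is closed and convex, with diameter at most $D$, where $D>0$.

**Assumption 3 (Bounded variance).** Each $f_i(\cdot;\xi)$ is continuously differentiable. For $w\in\mathcal W$, the estimates $f_i(w;\xi)$ and $\nabla f_i(w;\xi)$ are unbiased for $f_i(w)$ and $\nabla f_i(w)$, with mean squared errors at most $\sigma_f^2$ and $\sigma_w^2$. We put $\sigma=\sigma_f+D\sigma_w$.

### 4.1 Convex losses

**Theorem 1.** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Put $\iota=\lceil\log(6NS/\delta)\rceil$ and $n=\lceil2N/m\rceil$, and suppose that $S\ge8000n\iota^3$. Choose*

$$K=\Big\lfloor\frac S{2000n\iota^3}\Big\rfloor,\qquad r=21D\sqrt{\frac\iota K},\qquad \gamma=Lr^2\Big(\frac4K+\frac4{n^2}+\frac{24}N\Big)+\frac{36K\sigma r}{D\sqrt\tau},$$

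*and $b=K\gamma$, $\eta=D^2/b$, $\beta=\gamma/r^2$. Then DRFR uses at most $S$ rounds. With probability at least $1-\delta$,*

$$\mathrm{Gap}(\hat w,\hat\lambda)\le C\iota^{11}LD^2\left(\frac1{S^2}+\frac N{(mS)^2}+\frac{N^3}{(mS)^3}\right)+C\iota^3\sigma\sqrt{\frac N{mT}},$$

*where $C$ is a universal constant.*

The proof is in Appendix A.

Theorem 1 of [8] bounds $\max_\lambda\mathbb EF(\hat w,\lambda)-\min_w\mathbb EF(w,\hat\lambda)$, which is at most $\mathbb E\,\mathrm{Gap}$. Its assumptions include $|f_i|\le G_\lambda$ on $\mathcal W$ and $g=0$, so that $\mathrm{Gap}\le2G_\lambda$. Taking $\delta=1/T$ turns our bound into a bound in expectation at an additive cost of $2G_\lambda/T$. For fixed problem parameters, $S\asymp T^{1/4}$ rounds then give error $\tilde O(T^{-1/2})$. The statistical term decreases as $1/\sqrt{mT}$, which is the linear speedup asked for in [8].

### 4.2 A matching lower bound

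For the lower bound, algorithms may be randomized and may select clients adaptively. Every client may know the complete history of earlier rounds. Within a round it may make up to $n_q$ adaptive queries, for any fixed finite $n_q$. Let $\Lambda=\Delta_N$, $g=0$ and $\Phi=\max_if_i$. Then $\mathrm{Gap}(\hat w,\hat\lambda)\ge\Phi(\hat w)-\min_{\mathcal W}\Phi$.

**Theorem 2.** *Fix $N\ge2$, $m\le N$, $S\ge N/m$, and $\tau,n_q,L,D,\sigma$. Let $\mathcal W$ be the centered ball of diameter $D$ in a sufficiently large dimension. For every algorithm there is an instance satisfying Assumptions 1–3 on which, with probability at least $1/4$,*

$$\Phi(\hat w)-\min_{\mathcal W}\Phi\ge c_0\,\mathcal E ,$$

*where $c_0>0$ is a universal constant.*

The proof is in Appendix B.

**Corollary 1.** *Let $\kappa=LD^2/\varepsilon$ exceed a sufficiently large universal constant. DRFR reaches gap $\varepsilon$ with high probability using*

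$$S=\tilde O\left(\Big(1+\frac{\sqrt N}m\Big)\kappa^{1/2}+\frac Nm\kappa^{1/3}\right)\ \text{rounds}\qquad\text{and}\qquad mT=\tilde O\left(\frac{N\sigma^2}{\varepsilon^2}+mS\right)\ \text{samples}.$$

*Up to logarithms, both budgets are necessary for success probability above $3/4$ on all instances.*

To see this, compare each term of $\mathcal E$ with $\varepsilon$. Budgets with $S<N/m$ are excluded by applying Theorem 2 with $\lceil N/m\rceil$ rounds, which gives error $\Omega(LD^2)$.

## 5 Conclusion

For smooth convex losses, distributionally robust federated learning can attain the optimal statistical rate with the least possible communication, up to logarithms, at every level of participation.

The result is about communication and samples. Its constants and logarithmic powers are large, and the server does more work than in DRFA. The rate is tight in the combined noise level $\sigma_f+D\sigma_w$, and we do not determine the finer dependence when $D\sigma_w\gg\sigma_f$. It also remains open whether the same rate is possible when each sample may be evaluated at only one point.

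## Appendix A. Proof of Convergence of DRFR (Theorem 1)

### A.1 Preliminary

We have $\iota\ge2$, $n\ge2$ and $4\le K\le\exp(\iota)$. Put $\nu=K\sigma/\sqrt\tau$ and $\rho=b/\sqrt K=\gamma\sqrt K$. The choice of parameters gives

$$4Lr^2\le b,\qquad \beta\ge\max\Big\{\frac{4L}{n^2},\frac{24L}N\Big\},\qquad 36\nu\le\frac{\gamma D}r\le\rho,\qquad 2\gamma\le\rho\le\frac b2,\qquad \frac{\rho^2}b=\gamma.\tag{2}$$

Each $h_i$ is convex. It is $L$-smooth because $a^2=A+a$. Convexity of $f_i$ gives $h_i\le af_i$.

Let $A_k$ be the weight after stage $k$. Since $a_1=1$ and $a_{k+1}\le1+\sqrt{A_k}\le1+a_k$, we always have $a\le K$.

The function $\Psi$ is convex and nondecreasing in each coordinate, and $\Psi(v+x\mathbf 1)=\Psi(v)+x$ for $x\in\mathbb R$. We also use the Donsker–Varadhan inequality: for $\lambda,\mu\in\Delta_N$ and $e\in\mathbb R^N$,

$$\langle\lambda,e\rangle\le b\,\mathrm{KL}(\lambda\|\mu)+b\log\sum_i\mu_i\exp(e_i/b).\tag{3}$$

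Finally, we count rounds. Algorithm 2 makes at most $2n+80\iota(2n\iota+n)\le201n\iota^2$ calls. Each takes $8\iota+1\le9\iota$ rounds, including its replay. A stage therefore takes at most $2000n\iota^3$ rounds, and DRFR takes at most $S$.

### A.2 Overview of the Proof

Lemma 1 shows that replies are accurate lower models of the functions $h_i$, shifted by frozen offsets. Lemmas 2–4 show that Algorithm 2 solves the shifted problem on $B$ to accuracy $O(\gamma)$. Lemma 5 removes the offsets, and Lemma 6 controls the replay. Summing over the stages gives a single inequality that bounds both the gap and the number of stages with $\theta<1$.

### A.3 Proof of Technical Lemmas

Put $o_i=\hat h_i-h_i(c)$ and $\phi_i=h_i+o_i$. For a call at $y$, let $t_i$ be the tangent plane of $\phi_i$ at $y$.

**Lemma 1 (Accuracy of replies).** *There is an ideal run that agrees with the real run with probability at least $1-NS\exp(-\iota)$, and in which every stage and every reply satisfy*

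$$\|o\|_\infty\le\rho/6,\qquad t_i-\gamma\le\hat t_i\le t_i\ \text{ on }B,\qquad\|\nabla\hat t_i-\nabla t_i\|\le\frac\gamma{6r}.\tag{4}$$

*Proof.* Let $E(x)=f_i(x;\xi)-f_i(x)$. Integrating $\nabla E$ along a segment and applying Minkowski's inequality gives
$$\|E(x)-E(x')\|_{L^2}\le\sigma_w\|x-x'\|\qquad(x,x'\in\mathcal W).$$

With $x=(Aw+ay)/(A+a)$, the error of $h_i(y;\xi)$ is $aE(x)+A(E(x)-E(w))$. Since $\|x-w\|\le aD/(A+a)$, its $L^2$ norm is at most $a\sigma$. Likewise, the errors of $\nabla h_i(y;\xi)$ and of $h_i(y;\xi)-h_i(c;\xi)$ have $L^2$ norms at most $a\sigma_w$ and $a\sigma_wr$. After averaging $\tau$ samples, the three $L^2$ errors are at most

$$\nu,\qquad\nu/D,\qquad\nu r/D.\tag{5}$$

Consider $8\iota$ independent estimates with $L^2$ error at most $\varsigma$. Each is within $2\varsigma$ of the truth with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\exp(-\iota)$. In that event the ball defining the median has radius at most $4\varsigma$ and contains one of these estimates. So the median has error at most $6\varsigma$.

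Define the ideal run by replacing a median with the exact value whenever its error exceeds six times the bound in (5). Replay samples are left unchanged. At most $NS$ medians are computed, which gives the stated probability.

In the ideal run, (2) gives $|o_i|\le6\nu\le\rho/6$ and a slope error of at most $6\nu/D\le\gamma/(6r)$. On $B$ we have $\|u-y\|\le2r$, so $|\hat t_i+\gamma/2-t_i|\le18\nu r/D\le\gamma/2$. ∎

From now on we analyze the ideal run. By smoothness, (2) and (4), every convex combination $\ell_i$ of replies of client $i$ satisfies

$$0\le\phi_i-\ell_i\le2Lr^2+\gamma\le b\quad\text{on }B.\tag{6}$$

**Lemma 2 (Entropic inequalities).** *Let $\mu$ attain the maximum defining $\Psi(v)$.*

*(a) For $\lambda\in\Lambda$, we have $\langle\lambda,v\rangle-R(\lambda)\le\Psi(v)-b\,\mathrm{KL}(\lambda\|\mu)$.*

*(b) For $e\in\mathbb R^N$, we have $\Psi(v+e)\le\Psi(v)+b\log\sum_i\mu_i\exp(e_i/b)$.*

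*(c) Let $e\in[0,b]^N$, $p\in\Lambda$ and $V_0=\langle p,v\rangle-R(p)$. Then*
$$\Psi(v+e)-V_0\le4\big(\langle p,e\rangle+\Psi(v)-V_0\big).$$

*Part (b) also holds for every $\Omega_{A'}$ with $A'\ge0$ in place of $\Psi$.*

*Proof.* (a) Let $\lambda_x=(1-x)\mu+x\lambda$ for $0<x<1$, and let $H=\mathrm{KL}(\cdot\|\mathbf 1/N)$. Then
$$(1-x)H(\mu)+xH(\lambda)-H(\lambda_x)=(1-x)\mathrm{KL}(\mu\|\lambda_x)+x\,\mathrm{KL}(\lambda\|\lambda_x).$$
Since $R-bH$ is convex,
$$\Psi(v)\ge\langle\lambda_x,v\rangle-R(\lambda_x)\ge(1-x)\Psi(v)+x\big(\langle\lambda,v\rangle-R(\lambda)\big)+bx\,\mathrm{KL}(\lambda\|\lambda_x).$$
Rearrange, divide by $x$, and let $x\to0$, using lower semicontinuity of KL.

(b) Add (3) to (a) and maximize over $\lambda$. Only convexity of $R-bH$ was used, so the argument also applies to $\Omega_{A'}$.

(c) On $[0,1]$ we have $\exp(x)\le1+1.8x$ and $\exp(-x)\le1-0.6x$. By (b), $\Psi(v+e)-\Psi(v)\le1.8\langle\mu,e\rangle$. Applying (3) to $-e$, and then (a), gives
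$$0.6\langle\mu,e\rangle\le\langle p,e\rangle+b\,\mathrm{KL}(p\|\mu)\le\langle p,e\rangle+\Psi(v)-V_0 .$$
Hence $\Psi(v+e)-\Psi(v)\le3(\langle p,e\rangle+\Psi(v)-V_0)$. Add $\Psi(v)-V_0$ and use $\langle p,e\rangle\ge0$. ∎

**Lemma 3 (Fixed weights).** *Conditionally on the past, with probability at least $1/2$, Algorithm 3 returns $(x,\ell')$ with*

$$\langle p,\phi(x)\rangle+\psi_0(x)\le\min_{u\in B}\{\langle p,\ell'(u)\rangle+\psi_0(u)\}+12\gamma.\tag{7}$$

*Proof.* Write $\phi_j$ for the function of the client behind copy $j$. Put $\bar\phi=\langle p,\phi\rangle=\sum_j\omega_j\phi_j$ and
$$U=(\bar\phi+\psi)(x)-\min_B(q+\psi).$$

Let $e_j$ be $\phi_j$ minus the exact tangent plane that $q_j$ estimates. This function is nonnegative and $L$-smooth on $\mathbb R^d$, so $\|\nabla e_j\|^2\le2Le_j$. By strong convexity of $\psi$ and (4),

$$U\ge\sum_j\omega_je_j(x)+\frac\beta2\|x-z\|^2\ge0.\tag{8}$$

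Consider one step. We may imagine that the ideal replies $\hat t_j$ of all clients at $y$ are generated before the copies are chosen, and we condition on them. Put $\hat t=\sum_j\omega_j\hat t_j$, and let $t$ be the tangent plane of $\bar\phi$ at $y$. The updated model is
$$q^+=(1-\alpha)q+\alpha\hat t+\zeta,$$
where $\zeta$ is a random affine function with mean zero.

The vector $\nabla\hat t_j-\nabla q_j$ is the sum of $\nabla\phi_j(y)-\nabla\phi_j(x)$, of $\nabla e_j(x)$, and of an error of norm at most $\gamma/(3r)$. Therefore
$$\|\nabla\hat t_j-\nabla q_j\|^2\le3L^2\alpha^2\|x-z\|^2+6Le_j(x)+\beta\gamma/3 .$$
The groups are independent, $\omega_j\le1/N$, and $L\alpha^2\le\beta/4$. With (8), this gives

$$\mathbb E\|\nabla\zeta\|^2\le\alpha\sum_j\omega_j^2\|\nabla\hat t_j-\nabla q_j\|^2\le\frac\alpha N\Big(6LU+\frac{\beta\gamma}3\Big).\tag{9}$$

Let $z^+,x^+$ be the new iterates. Strong convexity and $\hat t\ge t-\gamma$ give
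$$(q^++\psi)(z^+)\ge(1-\alpha)\Big[\min_B(q+\psi)+\frac\beta2\|z^+-z\|^2\Big]+\alpha(t+\psi)(z^+)-\alpha\gamma+\zeta(z^+).$$
Since $x^+-y=\alpha(z^+-z)$, smoothness and convexity give
$$(\bar\phi+\psi)(x^+)\le(1-\alpha)(\bar\phi+\psi)(x)+\alpha(t+\psi)(z^+)+\frac{L\alpha^2}2\|z^+-z\|^2 .$$
Subtracting, and using $\alpha\le1/2$ and $L\alpha^2\le\beta/4$,
$$\begin{aligned}U^+&\le(1-\alpha)U+\alpha\gamma-\zeta(z)-\langle\nabla\zeta,z^+-z\rangle-\frac\beta8\|z^+-z\|^2\\&\le(1-\alpha)U+\alpha\gamma-\zeta(z)+\frac2\beta\|\nabla\zeta\|^2 .\end{aligned}$$
Now (9) and $\beta\ge24L/N$ yield $\mathbb EU^+\le(1-\alpha/2)U+2\alpha\gamma$.

Initially $x=z$, so $U\le b$ by (6). After $2n\iota$ steps, $\mathbb EU\le b\exp(-\iota)+4\gamma\le5\gamma$. By Markov's inequality, $U\le10\gamma$ with probability at least $1/2$. Finally, $0\le\psi-\psi_0\le\gamma/2$ on $B$. ∎

**Lemma 4 (Certificate ascent).** *Conditionally on the past, Algorithm 2 aborts with probability at most $\exp(-\iota)$. Its output $(z,v,p,\ell)$ satisfies $\Psi(\phi(z))\le V(p,\ell)+97\gamma$.*

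*Proof.* Put $P=\Psi\circ\phi$ and $P^*=\min_BP$. In step 2, (4) gives $P(x)-\gamma\le\Psi(v)\le P(x)$. This proves the second claim.

By (6), every certificate has value at most $P^*$. By the minimax theorem and (6), the initial value is $\min_B\Psi\circ\ell\ge P^*-b$.

Call an iteration *successful* if (7) holds. In a successful iteration, write $V=V(p,\ell)$ and $V^+=V(p^+,\ell^+)$. Put $e=\phi(x)-\ell(x)\in[0,b]^N$ and $V_0=\langle p,\ell(x)\rangle-R(p)\ge V$. Then
$$\begin{aligned}
2V^+&\ge\min_B\{\langle p,\ell'\rangle+\langle\mu,\ell\rangle\}-R(\mu)-R(p)&&\text{(convexity of }R)\\
&=\min_B\{\langle p,\ell'\rangle+\Psi\circ\ell\}-R(p)&&\text{(minimax theorem)}\\
&\ge\langle p,\phi(x)\rangle-R(p)+\Psi(\ell(x))-12\gamma&&\text{(by (7))}\\
&=2V_0+\big(\langle p,e\rangle+\Psi(\ell(x))-V_0\big)-12\gamma\\
&\ge2V_0+\tfrac14(P(x)-V_0)-12\gamma&&\text{(Lemma 2(c))}.
\end{aligned}$$
Since $V_0\ge V$, it follows that $V^+-V\ge\frac18(P(x)-V)-6\gamma$.

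If the iteration does not return, then $P(x)-V>96\gamma$, and so
$$V^+-V\ge\frac{P(x)-V}{16}\ge\max\Big\{\frac{P^*-V}{16},\,6\gamma\Big\}.$$
The value $V$ never decreases. After $16\iota$ such iterations we have $P^*-V\le b\exp(-\iota)\le\gamma$, and another one is impossible.

Thus an abort requires at most $16\iota$ successes in $80\iota$ iterations. By Lemma 3 and the Azuma–Hoeffding inequality, this has probability at most $\exp(-10\iota)$. ∎

**Lemma 5 (Removing the offsets).** *Suppose that Algorithm 2 returns. Let $\bar\ell_i$ be obtained from $\ell_i$ by replacing each reply with the tangent plane of $h_i$ at the same point. Put $Q=\langle p,\bar\ell\rangle+ag(p)$ and $G=\nabla Q$. Then $Q\le aF(\cdot,p)$ on $\mathcal W$, and*

$$\Omega_{A+a}(s+h(z))-\Omega_A(s)\le Q(u)+195\gamma\qquad\text{for all }u\in B.\tag{10}$$

*Moreover, $D\|\hat G-G\|\le\rho$ and $\|v-h(z)\|_\infty\le\rho$.*

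*Proof.* The first claim follows from $\bar\ell_i\le h_i\le af_i$. The last two follow from (2) and (4).

Let $\mu$ attain $\Psi(\phi(z))$. By (6), $V(p,\ell)\le\langle p,\phi(z)\rangle-R(p)$. Lemmas 2(a) and 4 then give $b\,\mathrm{KL}(p\|\mu)\le97\gamma$. By Hoeffding's lemma and $\|o\|_\infty^2\le b\gamma$,
$$b\log\sum_i\mu_i\exp(\pm o_i/b)\le\pm\langle\mu,o\rangle+\gamma/2 .$$
Lemma 2(b) and (3) now give, respectively,
$$\Psi(h(z))\le\Psi(\phi(z))-\langle\mu,o\rangle+\gamma/2,\qquad\langle p,o\rangle\le\langle\mu,o\rangle+97\gamma+\gamma/2 .$$
For $u\in B$, Lemma 4 and (4) give
$$\Psi(\phi(z))\le\langle p,\bar\ell(u)\rangle+\langle p,o\rangle-R(p)+97\gamma .$$
Adding these three inequalities, we obtain $\Psi(h(z))\le\langle p,\bar\ell(u)\rangle-R(p)+195\gamma$. Since $-R(p)\le\Omega_A(s)+ag(p)$, this proves (10). ∎

Let $\mathbb E_k$ denote expectation given everything before the replay of stage $k$. Call a random scalar or vector $Z$ of that stage *tame* if
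$$\|Z\|\le b,\qquad\|\mathbb E_kZ\|\le b/K,\qquad\mathbb E_k\|Z\|^2\le b^2/K .$$

**Lemma 6 (Replay).** *The errors $\tilde v_i-h_i(z)$ and $D(\tilde G-G)$ are tame. Every tame scalar $Z$ satisfies $\mathbb E_k\exp(Z/b)\le\exp(2/K)$.*

*Proof.* Let $(X,\bar X,X_0)$ be either $(v_i',h_i(z),v_i)$ or $(DG',DG,D\hat G)$. All query points and coefficients are fixed before the replay, so $\mathbb E_kX=\bar X$. By (5) and convexity, $\mathbb E_k\|X-\bar X\|^2\le\nu^2\le\rho^2$. By Lemma 5, $\|X_0-\bar X\|\le\rho\le b/2$.

Let $\tilde X$ be the projection of $X$ onto the ball of radius $b/2$ around $X_0$. This ball contains $\bar X$, so $\|\tilde X-\bar X\|\le\min\{b,\|X-\bar X\|\}$. This gives the first and third conditions. For the second,
$$\|\mathbb E_k\tilde X-\bar X\|\le\mathbb E_k\big(\|X-X_0\|-b/2\big)_+\le\frac{\mathbb E_k\|X-X_0\|^2}{2b}\le\frac{\rho^2}b=\frac bK .$$

The last claim follows from $\exp(x)\le1+x+x^2$ for $|x|\le1$. ∎

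### A.4 Proof of Theorem 1

Suppose first that no stage aborts. Let $w_k,s_k$ be the values after stage $k$, and let $c_k$ be the center used in stage $k$. Put
$$Z_k=\theta_k(\tilde v_k-h_k(z_k)),\qquad\chi_k=\theta_k(G_k-\tilde G_k).$$
Let $M$ be the number of stages with $\theta_k<1$. By continuity, $\|\bar c_k-c_k\|=r$ in these stages.

**Lower bound on the dual potential.** The point $w_k$ is the average of $w_{k-1}$ and $(A_{k-1}w_{k-1}+a_kz_k)/(A_{k-1}+a_k)$, with weights $(1-\theta_k)A_{k-1}$ and $\theta_k(A_{k-1}+a_k)$. Convexity therefore gives
$$A_kf_i(w_k)\le A_{k-1}f_i(w_{k-1})+\theta_kh_{k,i}(z_k).$$
Summing, $s_{K,i}\ge A_Kf_i(\hat w)+\sum_kZ_{k,i}$. Since $\mathrm{KL}(\lambda\|\mathbf 1/N)\le\log N$,

$$\Omega_{A_K}(s_K)\ge A_K\max_{\lambda\in\Lambda}F(\hat w,\lambda)-b\log N-\max_i\sum_k(-Z_{k,i}).\tag{11}$$

**Upper bound on the dual potential.** Let $\mu_k$ attain $\Omega_{A_k}(s_{k-1}+\theta_kh_k(z_k))$, and put
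$$Y_k=b\log\sum_i\mu_{k,i}\exp(Z_{k,i}/b).$$
The map $(A,s)\mapsto\Omega_A(s)$ is a maximum of affine functions, so it is jointly convex. Apply Lemma 2(b), then this convexity, then (10) at $\bar c_k\in B$:
$$\Omega_{A_k}(s_k)-\Omega_{A_{k-1}}(s_{k-1})\le Y_k+\theta_kQ_k(\bar c_k)+195\gamma .$$
For any $u\in\mathcal W$, Lemma 5 gives $Q_k(\bar c_k)\le a_kF(u,p_k)+\langle G_k,\bar c_k-u\rangle$. Sum over $k$, using $\Omega_0(0)\le0$ and concavity of $F(u,\cdot)$:

$$\Omega_{A_K}(s_K)\le A_KF(u,\hat\lambda)+\sum_k\theta_k\langle G_k,\bar c_k-u\rangle+\sum_kY_k+195b.\tag{12}$$

**Primal regret.** The optimality conditions of the two projections are
$$2\eta\theta_k\langle\tilde G_k,c_{k+1}-u\rangle\le\|c_k-u\|^2-\|c_{k+1}-u\|^2-\|c_{k+1}-c_k\|^2,$$
$$2\eta\theta_k\langle\hat G_k,\bar c_k-c_{k+1}\rangle\le\|c_{k+1}-c_k\|^2-\|\bar c_k-c_{k+1}\|^2-\|\bar c_k-c_k\|^2 .$$
Add them and apply Young's inequality:
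$$\theta_k\langle\tilde G_k,\bar c_k-u\rangle\le\frac{\|c_k-u\|^2-\|c_{k+1}-u\|^2-\|\bar c_k-c_k\|^2}{2\eta}+\frac{\eta\theta_k^2}2\|\tilde G_k-\hat G_k\|^2 .$$
By Lemma 5, the last term is at most $\eta\|\chi_k\|^2+\eta\rho^2/D^2=\eta\|\chi_k\|^2+\gamma$.

Define ghost iterates by $u_1=c_1$ and $u_{k+1}=\Pi(u_k-\eta\chi_k)$. Since $\Pi$ is nonexpansive,
$$\sum_k\langle\chi_k,u_k-u\rangle\le\frac{D^2}{2\eta}+\frac\eta2\sum_k\|\chi_k\|^2 .$$
Using $\theta_kG_k=\theta_k\tilde G_k+\chi_k$ and $D^2/\eta=K\gamma=b$, we get, for all $u\in\mathcal W$,

$$\sum_k\theta_k\langle G_k,\bar c_k-u\rangle\le2b-\frac{Mbr^2}{2D^2}+\sum_k\langle\chi_k,\bar c_k-u_k\rangle+\frac32\sum_k\eta\|\chi_k\|^2.\tag{13}$$

**Concentration.** The quantities $\theta_k,\mu_k,\bar c_k,u_k$ are fixed before the replay of stage $k$. By Lemma 6, the scalars
$$\pm Z_{k,i},\qquad\langle\chi_k,\bar c_k-u_k\rangle,\qquad\eta\|\chi_k\|^2=\|D\chi_k\|^2/b$$
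are tame. Also, $\mathbb E_k\exp(Y_k/b)=\sum_i\mu_{k,i}\mathbb E_k\exp(Z_{k,i}/b)\le\exp(2/K)$. From an aborted stage onward, define all these terms to be zero.

Consider the $N$ sums $\sum_k(-Z_{k,i})$ and the three sums $\sum_kY_k$, $\sum_k\langle\chi_k,\bar c_k-u_k\rangle$ and $\sum_k\eta\|\chi_k\|^2$. Each such sum $\Sigma$ satisfies $\mathbb E\exp(\Sigma/b)\le\exp(2)$. By Markov's inequality, $\Sigma\le(2+\iota)b$ except with probability $\exp(-\iota)$.

Together with Lemmas 1 and 4, the total failure probability is at most
$$(NS+K+N+3)\exp(-\iota)\le6NS\exp(-\iota)\le\delta .$$

**Conclusion.** Outside the failure events, combine (11)–(13) with $u$ minimizing $F(\cdot,\hat\lambda)$:
$$A_K\,\mathrm{Gap}(\hat w,\hat\lambda)+\frac{Mbr^2}{2D^2}\le b\Big(\log N+197+\frac92(2+\iota)\Big)\le110\iota b .$$
The gap is nonnegative, so $M\le220\iota D^2/r^2<K/2$. In every stage with $\theta_k=1$ we have $\sqrt{A_k}=a_k\ge\sqrt{A_{k-1}}+\frac12$. Hence $A_K\ge K^2/16$, and
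$$\mathrm{Gap}(\hat w,\hat\lambda)\le\frac{1760\,\iota\gamma}K=O\left(\iota^2LD^2\Big(\frac1{K^3}+\frac1{K^2n^2}+\frac1{K^2N}\Big)+\frac{\iota^{3/2}\sigma}{\sqrt{K\tau}}\right).$$
Substituting $K\ge S/(4000n\iota^3)$ and $n\le3N/m$ proves the theorem. ∎

## Appendix B. Proof of the Lower Bound (Theorem 2)

### B.1 Overview of the Proof

It suffices to give a hard instance for each of the four terms of $\mathcal E$. The first three use noiseless chains, in which one contact with a client uncovers at most one new direction. These instances are random, and a fixed hard instance follows by averaging. The fourth term comes from a testing problem.

### B.2 Proof of a Technical Lemma

Take $k$ chains of length $J$ and uniformly random orthonormal vectors $u_{l,j}\in\mathbb R^d$, for $l\le k$ and $j\le J$. Put
$$\alpha=\frac D{2\sqrt{kJ}},\qquad\vartheta=\frac\alpha{3J},\qquad x_{l,0}=\alpha,\qquad x_{l,j}=\langle u_{l,j},w\rangle .$$
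*Link* $(l,j)$ is the function $\frac L4(x_{l,j-1}-x_{l,j}-\vartheta)_+^2$.

Each link is given an owner, independently of the directions. A client owns links of at most one chain, and never two consecutive links. Its loss is the sum of the links it owns. These links depend on mutually orthogonal directions, so each loss is convex and $L$-smooth.

All links vanish at $\alpha\sum_{l,j}u_{l,j}\in\mathcal W$, so $\min_{\mathcal W}\Phi=0$. If $x_{l,J}\le\vartheta/2$, the arguments of the links of chain $l$ sum to at least $\alpha-\vartheta/2-J\vartheta\ge\alpha/2$. By the Cauchy–Schwarz inequality, those links then sum to at least

$$\frac{L\alpha^2}{16J}=\frac{LD^2}{64kJ^2}.\tag{14}$$

Define a *truncated run* as follows. Each chain has a level, initially zero. In a round that begins with chain $l$ at level $j$, all answers are computed without its links $j+2,j+3,\dots$. The level increases by one after the round if $j<J$ and the owner of link $(l,j+1)$ was contacted.

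**Lemma 7.** *For large enough $d$, the following holds with probability at least $11/12$. The true and truncated runs coincide, and at the output the links of every chain with final level below $J$ sum to at least (14).*

*Proof.* Fix the owners and the algorithm's random bits, and consider the truncated run. Say that a client *knows* all directions up to the current levels. If it owns the next link of a chain, it also knows the next direction of that chain. Treat the output as one more query, made with knowledge of the directions up to the final levels.

Each query is a function of the known directions. Which directions become known is determined by those known earlier. Hence, conditionally on the directions known to the querying party, any other direction $u$ is uniform on the unit sphere of a subspace of dimension at least $d-kJ$. By Chebyshev's inequality, a query $w\in\mathcal W$ satisfies
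$$\Pr\big(|\langle u,w\rangle|>\vartheta/2\big)\le\frac{D^2}{\vartheta^2(d-kJ)} .$$
There are at most $(mSn_q+1)kJ$ pairs of a query and a direction. For large $d$, with probability at least $11/12$, no query has an unknown coordinate larger than $\vartheta/2$ in absolute value.

No client owns consecutive links. So every deleted link of a querying client involves two directions unknown to that client. On the above event, its value and gradient vanish at the query, and the two runs coincide. If chain $l$ ends below level $J$, then $u_{l,J}$ is unknown at the output. Thus $x_{l,J}\le\vartheta/2$, and (14) applies. ∎

### B.3 Proof of Theorem 2

Let $N'=\lfloor N/2\rfloor\ge N/3$.

**The term $LD^2/S^2$.** Take $k=1$ and $J=S+1$, and let two clients own alternate links. The final level is at most $S$. By Lemma 7, $\Phi(\hat w)\ge LD^2/(128(S+1)^2)$ with probability at least $11/12$.

**The term $NLD^2/(mS)^2$.** Take $k=N'$ and $J=\lfloor mS/k\rfloor+1\le2mS/k$. Give each chain its own pair of alternating owners. The final levels sum to at most $mS<kJ$, so some chain ends below level $J$. With probability at least $11/12$,
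$$\Phi(\hat w)\ge\frac{LD^2}{128kJ^2}\ge\frac{N'LD^2}{512(mS)^2}.$$

**The term $N^3LD^2/(mS)^3$.** Take $k=1$ and $J=\lceil8mS/N'\rceil$. Fix two disjoint sets of $N'$ clients. Draw the owners independently and uniformly, from the first set for odd links and from the second for even links.

In the truncated run, order the contacts within each round by client index. Let $X_j$ count the contacts made at level $j-1$, up to and including the first contact with the owner of link $j$. Put $X_j=\infty$ if there is no such contact.

Condition on all randomness except that owner. No answer depends on link $j$ before this contact. So the contacts counted by $X_j$ form a prefix of a sequence that does not depend on the owner. Therefore $\Pr(X_j\le N'/2)\le1/2$.

If level $J$ is reached, then $\sum_jX_j\le mS\le JN'/8$. In that case at least $3J/4$ indices satisfy $X_j\le N'/2$. By Markov's inequality, this has probability at most $2/3$. By Lemma 7, with probability at least $\frac13-\frac1{12}=\frac14$, some link is at least $LD^2/(64J^3)$ at the output, and hence so is $\Phi(\hat w)$. Finally, $J\le25mS/N$.

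**The term $\sigma\sqrt{N/(mT)}$.** Assume $\sigma>0$. Let $x=2w_1/D\in[-1,1]$ and
$$\epsilon_0=\frac\sigma6\sqrt{\frac{N-1}{mT}}\le\frac\sigma6 .$$
Put $f_N(w)=-\epsilon_0x$. For $i<N$, put $f_i(w;\xi)=\epsilon_0x+\xi$ with $\xi\in\{\pm\sigma/2\}$. Assumption 3 holds with $\sigma_w=0$ and $\sigma_f=\sigma$.

In instance $0$, every $\xi$ has mean $-\epsilon_0$. In instance $j$, for $1\le j<N$, the mean at client $j$ is changed to $+\epsilon_0$. Then:

- In instance $0$, $\Phi=\epsilon_0\max\{-x,x-1\}$, and every output with $x\le0$ has error at least $\epsilon_0/2$.
- In instance $j$, $\Phi=\epsilon_0\max\{-x,x+1\}$, and every output with $x>0$ has error at least $\epsilon_0/2$.

Some client $j<N$ draws at most $mT/(N-1)$ samples in expectation under instance $0$. With $y=\epsilon_0/\sigma\le1/6$, the divergence between the two laws of one of its samples is
$$2y\log\frac{1+2y}{1-2y}\le12y^2 .$$
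By the chain rule, the laws of the whole run under instances $0$ and $j$ have KL divergence at most $1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$. Hence the output satisfies $\Pr_0(x\le0)+\Pr_j(x>0)\ge1/2$. On one of the two instances, the error is at least $\epsilon_0/2$ with probability at least $1/4$.

The largest of the four terms is at least $\mathcal E/4$, which completes the proof. ∎
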